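# WHICH OPTIMUM DOES THE PROJECTED ADAPTIVE FILTER CHOOSE?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the input covariance of an adaptive filter is singular, the optimal coefficient vectors form an affine space. We find where in this space the projected LMS algorithm goes. The input is bounded, stationary and ergodic, the noise is independent of it, white and Gaussian with variance $\sigma^2$, and some optimum is interior to the compact convex constraint set $G$.

For a small constant step $\beta$, the iterate follows a Moreau sweeping process on the clock $\sigma\sqrt{\beta\log n}$. It then concentrates on the optima which lie deepest in $G$, depth being measured in the excited directions. For a box and a delay line whose input has period equal to the number of taps, these are the optima of least maximum norm. If there are several deepest optima, the later motion among them is not determined.

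Steps $c/\log n$ make the same selection when $c$ is at least an explicit threshold. With steps $cn^{-\alpha}$, $0<\alpha<1$, and an input reaching every tap, projection onto a box acts only finitely often. For delay lines, the constant step result extends to a class of correlated, non-Gaussian noises.

## Introduction

Kushner [1] studies the algorithm

$$X_{n+1}=\pi_G\big(X_n-a_n\psi_n(\psi_n'X_n-d_n-\rho_n)\big). \tag{1.1}$$

Here $\psi_n=(u_n,\dots,u_{n-r+1})'$ is the content of a delay line, $d_n$ is the desired output, $\rho_n$ is noise, and $\pi_G$ is the Euclidean projection onto the box $G=\{x:|x_i|\le B\}$. We take the identification problem, $d_n=\psi_n'\theta$.

In [1], $R=E\psi_n\psi_n'$ is positive definite, and the limit is the point of $G$ nearest to $\theta$. (Nearness must be understood in the norm defined by $R$.) For $a_n\equiv\beta\to0$, this one limit is obtained at all times $N_\beta$ with $\beta N_\beta\to\infty$.

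Suppose now that $R$ is singular, as happens when the training signal has too few frequencies. Every point of $\Theta=\theta+\ker R$ is then optimal. Neither the gradient nor the noise has a component in $\ker R$, so only the projection can move that part of the iterate. *Which optimum does the projection choose?*

The answer depends on $N_\beta$, through $\beta\log N_\beta$. For example, let $r=2$, $u_n\equiv1$, $B=1$, $\theta_1+\theta_2=1$ and $X_0=(1,-1)$, with white Gaussian noise. The projected differential equation comes to rest at $(1,0)$. Theorem 2 shows that the algorithm goes on. It is near $(1-s,s)$, where $s=\sigma\sqrt{(\beta\log n)/2}$, until it arrives at $(\frac12,\frac12)$. Rare excursions of the error hit the wall, and each leaves a small permanent displacement in $\ker R$.

Earlier results do not detect this motion. The differential equation method [2] gives convergence to the set of optima. Results for convex stochastic programs, such as [3], give convergence to an unspecified member of it. Drift in poorly excited directions is a known defect of unconstrained filters, and is usually countered by leakage [4], [5].

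The closest work is on the motion of unconstrained stochastic gradient methods along a manifold of minima [6], [7], [8]. It reaches times of order $\beta^{-2}$. The motion there comes from third derivatives of the loss or from tangential noise, and both vanish here. Large deviation methods give escape times for projected algorithms [9], and the long run weights of different components of the critical set [10]. Our question concerns the position inside a single component, and to our knowledge it has not been treated.

Several ingredients are borrowed. Subtracting the unconstrained response and using a monotone distance, as in Lemma 2(a), is the argument of Melan's shakedown theorem in plasticity; see [11]. The isotropy of the fluctuations under white output noise is used in [7], [8]. Lemma 3 adapts the fact that a large Gaussian sample fills out an ellipsoid [12]. The limit equation is Moreau's [13].

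Section 2 gives the assumptions. Section 3 treats power law steps and contains the basic estimates. The main theorem is in Section 4. Sections 5 and 6 treat logarithmic steps and other noises.

## 2. Assumptions and the Sets $M_t$

Unless a box is specified, $G\subset\mathbb R^r$ is any compact convex set. Its diameter is $D$, and $X_0\in G$.

**A1.** $\{\psi_n\}$ is stationary and ergodic, $|\psi_n|\le K$, and $R\ne0$.

**A2.** The $\rho_n$ are i.i.d. and independent of $\{\psi_n\}$. They have mean zero and variance $\sigma^2>0$, and $Ee^{\lambda|\rho_n|}<\infty$ for some $\lambda>0$.

**A3.** $\Theta$ meets the interior of $G$.

No mixing rate is required in (A1), and $\psi_n$ need not come from a delay line.

Let $V$ be the range of $R$, and $P$ the orthogonal projector onto $V$. Then $\psi_n\in V$ w.p.1. Let $\mathbb B$ be the closed unit ball of $\mathbb R^r$. Define

$$U_t=\{y\in V:|y|\le t\},\qquad M_t=\{z\in\Theta: z+U_t\subset G\},$$

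$$t_*=\max\{t:M_t\neq\emptyset\},\qquad M_*=M_{t_*}.$$

The sets $M_t$ are compact, convex and decreasing, and $0<t_*<\infty$. The set $M_*$ consists of the deepest optima. By compactness, $M_t\to M_*$ in Hausdorff distance as $t\uparrow t_*$. For the box,

$$M_t=\{z\in\Theta:|z_i|\le B-tw_i\text{ for all }i\},\qquad w_i=\sqrt{P_{ii}}, \tag{2.1}$$

so $t_*$ and $M_*$ are found by a linear program.

These general facts, and Lemmas 1 and 2, use only the following properties of $U_t$. This will matter in Section 6.

**(U)** The $U_t$ are compact and convex, $U_0=\{0\}$, and their union is $V$. For $s<t$, $U_s$ lies in the interior of $U_t$ relative to $V$. The map $t\mapsto U_t$ is Lipschitz in Hausdorff distance on bounded intervals.

**Lemma 1.** *Fix $0<\bar t<t_*$. There are $z^\circ\in\Theta$ and $\delta>0$ with $z^\circ+U_{\bar t}+\delta\mathbb B\subset G$. There is $L\ge D/\delta\geq 1$ such that, for $z\in\Theta$, $\gamma\ge0$ and $s\le t\le\bar t$,*

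$$z+U_s\subset G+\gamma\mathbb B\quad\Longrightarrow\quad \operatorname{dist}(z,M_t)\le L(\gamma+t-s). \tag{2.2}$$

*In particular, $t\mapsto M_t$ is $L$-Lipschitz on $[0,\bar t]$.*

**Proof.** We have $U_{\bar t}\subset\mu U_{t_*}$ for some $\mu<1$. Take $z^\circ=\mu z^*+(1-\mu)z^1$, with $z^*\in M_*$ and $z^1\in\Theta\cap\operatorname{int}G$.

By the Lipschitz property in (U), it suffices to prove (2.2) for $s=t$. Put $\lambda=\gamma/(\gamma+\delta)$. For $y\in U_t$, write $z+y=g+\gamma e$ with $g\in G$ and $e\in\mathbb B$. Then

$$(1-\lambda)z+\lambda z^\circ+y=(1-\lambda)g+\lambda(z^\circ+y+\delta e)\in G.$$

Thus $(1-\lambda)z+\lambda z^\circ\in M_t$. Its distance from $z$ is at most $\lambda(D+\gamma)\le\gamma D/\delta$. Q.E.D.

## 3. Convergence w.p.1

Let $\tau_n$ be the correction made by $\pi_G$ in (1.1), that is, $X_{n+1}$ minus the argument of $\pi_G$.

**Theorem 1.** *Assume (A1)–(A3). Let $G$ be the box, let $R_{ii}>0$ for all $i$, and let $a_n=c(n+1)^{-\alpha}$ with $c>0$ and $0<\alpha<1$. Then, w.p.1, $X_n$ converges to a point of $\Theta\cap\operatorname{int}G$, and $\tau_n=0$ for all large $n$.*

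The condition $R_{ii}>0$ is automatic for a delay line. The conclusion holds even when the differential equation stops on the boundary, as it does in the example above.

We use only time intervals on which $a_nK^2\le1$. Define

$$\Phi(q,p)=(I-a_{q-1}\psi_{q-1}\psi_{q-1}')\cdots(I-a_p\psi_p\psi_p'),\qquad Y_q^p=\sum_{j=p}^{q-1}a_j\Phi(q,j+1)\psi_j\rho_j .$$

The matrices $\Phi$ have norm at most one and commute with $P$. The vector $Y^p_q\in V$ is the error of the unprojected algorithm started at an optimum at time $p$.

Given a starting time $m$, write $Y_n=Y_n^m$ and $W_n=X_n-Y_n$. For every $z\in\Theta$,

$$W_{n+1}-z=(I-a_n\psi_n\psi_n')(W_n-z)+\tau_n. \tag{3.1}$$

Call $[p,q]$ *$\eta$-good* if $\|\Phi(q,p)P\|\le\eta$. Call it *$(s,\eta)$-rich* if, for some $p'\in[p,q]$, the interval $[p,p']$ is $\eta$-good and the convex hull of $\{Y_n:p'\le n\le q\}$ contains $U_s$.

The first estimate is deterministic.

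**Lemma 2.** *Let $s\le t\le\bar t$, and suppose $Y_n\in U_t$ for $p\le n\le q$.*

*(a) For each $z\in M_t$, $|W_n-z|$ is nonincreasing on $[p,q]$. Also, $\sum_{n=p}^{q-1}|\tau_n|\le2L\operatorname{dist}(W_p,M_t)$.*

*(b) Let $\eta\le1/(8L)$ and $\ell=\lceil16L^2\rceil$. If $[p,q]$ contains $j\ell$ consecutive $(s,\eta)$-rich intervals, then*

$$\operatorname{dist}(W_q,M_t)\le2^{-j}D+2L(t-s).$$

The second estimate concerns a sequence of windows $[m,m+N]$, whose index we suppress. The steps are nonincreasing on each window. Put

$$a=a_m,\qquad H=Na,\qquad b=\sigma\sqrt{a\log H}.$$

**Lemma 3.** *Assume (A1)–(A3). Suppose that $a\to0$, that $H\ge a^{-\kappa}$ for a fixed $\kappa>0$, and that either $b\to0$ or the noise is Gaussian. Fix $\varepsilon>0$.*

*(a) For some $\varepsilon'>0$, eventually*

$$\Pr\Big\{\max_{m\le n\le m+N}|Y_n|>(1+\varepsilon)b\Big\}\le H^{-\varepsilon'}.$$

*(b) Suppose also that $a_{m+N}/a\to1$ and $\limsup b<t_*$. Then, with probability tending to one, $\operatorname{dist}(W_{m+N},M_b)\le\varepsilon b$ for every value of $X_m\in G$.*

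We first deduce the theorem and then prove the lemmas.

**Proof of Theorem 1.** For large $n$ put $b_n=\sigma\sqrt{a_n\log(na_n)}$, and let $\bar b_m=\sup_{n\ge m}b_n$. We claim that, for each $\varepsilon>0$, with probability tending to one as $m\to\infty$,

$$\sup_{n\ge m}|Y_n^m|\le(1+\varepsilon)\bar b_m \tag{3.2}$$

and $Y_n^m\to0$ as $n\to\infty$.

Fix a small $\eta>0$ and let $m_j=2^jm$. Apply Lemma 3(a) to the windows $[m_j,m_{j+2}]$. The exceptional probabilities have a sum which tends to zero with $1/m$. By the paragraph on excitation below, all the intervals $[m_j,m_{j+1}]$ are $\eta$-good with probability tending to one.

Let $y_j$ be the maximum of $|Y^m_n|$ on $[m_j,m_{j+1}]$. Since $Y_n^m=\Phi(n,m_j)Y^m_{m_j}+Y_n^{m_j}$, on these events

$$y_0\le(1+\eta)b_m,\qquad y_{j+1}\le\eta y_j+(1+\eta)b_{m_j}.$$

This gives (3.2). It also gives $y_j\to0$, because $b_n\to0$.

For large $m$ we have $\bar b_m=b_m$. Put $t=(1+\varepsilon)b_m$. Apply Lemma 3(b) with $N=\lfloor m/\log m\rfloor$, for which $b/b_m\to1$. Together with Lemma 1, it gives, with probability tending to one, a point $z\in M_t$ with $|W_{m+N}-z|\le3L\varepsilon b_m$. By (3.2) and Lemma 2(a), this bound persists at all later times. Since $Y_n\to0$, every limit point of $\{X_n\}$ is within $3L\varepsilon b_m$ of $z$.

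By (2.1), $z$ is at distance at least $b_m\min_iw_i$ from the boundary of $G$. Each $w_i$ is positive because $R_{ii}>0$. Choose $3L\varepsilon<\min_i w_i$. Then, with probability tending to one, the set of limit points lies in $\operatorname{int}G$ and in a ball of radius $O(b_m)$ centered on $\Theta$.

This set does not depend on $m$. Hence it is w.p.1 a single point of $\Theta\cap\operatorname{int}G$. Finally, $\tau_n\ne0$ forces $X_{n+1}\in\partial G$, which can then happen only finitely often. Q.E.D.

**Proof of Lemma 2.** (a) The projection satisfies $\tau_n'(X_{n+1}-g)\le0$ for all $g\in G$. Suppose that $z\in\Theta$ and $z+Y_{n+1}+\delta'\mathbb B\subset G$, with $\delta'\ge0$. Then $\tau_n'(W_{n+1}-z)\le-\delta'|\tau_n|$. By (3.1),

$$|W_n-z|^2\ge|W_{n+1}-z-\tau_n|^2\ge|W_{n+1}-z|^2+2\delta'|\tau_n|. \tag{3.3}$$

The case $\delta'=0$ gives the monotonicity.

Next let $z\in M_t$ be nearest to $W_p$, at distance $\Delta$. Then $\Delta=|X_p-(z+Y_p)|\le D$. For $0<\lambda\le1$, apply (3.3) to $(1-\lambda)z+\lambda z^\circ$ with $\delta'=\lambda\delta$. Summing gives

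$$2\lambda\delta\sum|\tau_n|\le(\Delta+\lambda D)^2.$$

Take $\lambda=\Delta/D$, or let $\lambda\to0$ if $\Delta=0$.

(b) Consider $\ell$ consecutive rich intervals, and let $\Delta$ be the distance from $W$ to $M_t$ at their start. By (a), on one of them, say $[p_1,q_1]$, we have $\sum|\tau_n|\le2L\Delta/\ell$.

Let $z$ be the orthogonal projection of $W_{p_1}$ onto $\Theta$. Then $W_{p_1}-z\in V$ and $|W_{p_1}-z|\le\Delta$. Let $p'$ be as in the definition of richness. By (3.1), for $p'\le n\le q_1$,

$$|W_n-z|\le\gamma:=\eta\Delta+2L\Delta/\ell\le\Delta/(4L).$$

Since $W_n+Y_n\in G$, we get $z+Y_n\in G+\gamma\mathbb B$ for these $n$. Convexity gives $z+U_s\subset G+\gamma\mathbb B$. By (2.2),

$$\operatorname{dist}(W_{q_1},M_t)\le\gamma+L(\gamma+t-s)\le\Delta/2+L(t-s).$$

The distance to $M_t$ never increases on $[p,q]$, so we may iterate this $j$ times. Q.E.D.

**Proof of Lemma 3.**

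*Excitation.* Call $\nu$ consecutive indices a *stretch* if the sum of $\psi_i\psi_i'$ over them is at least $c_0P$. By the ergodic theorem we can fix $\nu$ and $c_0>0$ so that a stretch starts at $0$ with positive probability.

A second use of that theorem gives $\mu>0$ with two properties. The probability that $[m,m+N]$ contains $\mu N$ disjoint stretches tends to one as $N\to\infty$, uniformly in $m$. Also, w.p.1, $[m,2m]$ contains $\mu m$ disjoint stretches for all large $m$.

If the steps lie in $[a/2,a]$, the product $\Phi$ over a stretch has norm at most $1-c_0a/2+O(a^2)$ on $V$. So $O(1/a)$ stretches suffice to make an interval $\eta$-good. This proves the assertion used for (3.2). In case (b), it shows that, with probability tending to one, the window contains $c_\eta H$ consecutive $\eta$-good blocks, where $c_\eta>0$. These blocks depend only on the input.

From now on we condition on the input.

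*The variance.* Fix a unit vector $v\in V$. The identity

$$I-(I-a_j\psi_j\psi_j')^2=a_j(2-a_j|\psi_j|^2)\psi_j\psi_j'$$

gives the telescoping sum

$$\sum_{j=p}^{q-1}a_j(2-a_j|\psi_j|^2)\big(v'\Phi(q,j+1)\psi_j\big)^2=1-|\Phi(q,p)'v|^2 .$$

Hence, for every input and every $[p,q]$ in the window, the variance $\varsigma^2$ of $v'Y^p_q$ satisfies

$$\frac{\sigma^2a_{m+N}}2\big(1-\|\Phi(q,p)P\|^2\big)\le\varsigma^2\le\frac{\sigma^2a}{2-aK^2}. \tag{3.4}$$

The coefficients of the $\rho_j$ in $v'Y^p_q$ are at most $Ka$ in size. So, for $\lambda=O(b/a)$, uniformly in the input and in $p,q$,

$$\log E\exp(\lambda v'Y^p_q)=(1+o(1))\lambda^2\varsigma^2/2. \tag{3.5}$$

This is exact for Gaussian noise. If $b\to0$, it follows by expanding the log moment generating function of $\rho_j$ at zero.

*The upper bound.* Cover the window by $O(H)$ blocks $[p,q]$ with $K^2a(q-p)\le\eta$. On such a block, $|\Phi(q,n)Y_n|\ge(1-\eta)|Y_n|$.

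The sequence $v'\Phi(q,n)Y_n$, $m\le n\le q$, is a martingale with last term $v'Y_q$. Use Doob's inequality and (3.5) with $\lambda=2b/(\sigma^2a)$. The probability that the martingale exceeds $(1+\eta)b$ is at most

$$\exp\{-2(1+\eta)\log H+(1+o(1))\log H\}\le H^{-1-\eta}.$$

Sum over the blocks, and over $v$ in a finite $\eta$-net of the unit sphere of $V$. Outside an event of probability $O(H^{-\eta})$, we get $\max|Y_n|\le(1+\eta)(1-\eta)^{-2}b$. This proves (a).

*The lower bound.* We use the Gärtner–Ellis theorem [14, Theorem 2.3.6] in the following form. Let $S\to\infty$, and let real random variables $Z$ satisfy $S^{-1}\log Ee^{\lambda SZ}\to f(\lambda)$, with $f$ finite and differentiable on $\mathbb R$. Then, for every open set $O$ and every $x\in O$,

$$\liminf S^{-1}\log\Pr\{Z\in O\}\ge-\sup_\lambda(\lambda x-f(\lambda)).$$

Fix $\bar t\in(\limsup b,t_*)$. Choose $\eta\le1/(8L)$ so small that $13L\eta\le\varepsilon$ and eventually $(1+\eta)b\le\bar t$.

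For an $\eta$-good block $[p,q]$, take $S=2(1-\eta)\log H$ and $Z=v'Y^p_q/(\varsigma\sqrt S)$. By (3.4) and (3.5), $f(\lambda)=\lambda^2/2$, and eventually $\varsigma\sqrt S\ge(1-\eta)b$. Therefore, eventually,

$$\Pr\{v'Y^p_q\ge(1-\eta)b\}\ge H^{-1+\eta/2}. \tag{3.6}$$

The argument applies along any sequence of inputs and good blocks, so (3.6) is uniform in them.

Divide the $c_\eta H$ good blocks into $J=\ell\lceil\log_2(1/a)\rceil=O(\log H)$ consecutive groups of nearly equal size. The vectors $Y^p_q$ of different blocks are independent. Consider the event that, in every group and for every $v$ in the net, the event in (3.6) occurs in some block after the first. Its complement has probability at most $O(J)\exp(-c'H^{\eta/2}/J)$, with $c'>0$, and this tends to zero.

By (a), we may also assume $|Y_n|\le(1+\eta)b$ throughout. At the end of a successful block,

$$v'Y_q=v'\Phi(q,p)Y_p+v'Y^p_q\ge(1-3\eta)b.$$

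In each group, the convex hull of these points thus has support function at least $(1-5\eta)b$ on the whole unit sphere of $V$. So each group is $((1-5\eta)b,\eta)$-rich. Lemma 2(b), with $t=(1+\eta)b$, gives

$$\operatorname{dist}(W_{m+N},M_t)\le aD+12L\eta b.$$

Since $a=o(b)$ and $M_t\subset M_b$, part (b) follows. Q.E.D.

## 4. Constant Steps $a_n\equiv\beta$

Write $\mathcal N_C(x)$ for the outward normal cone of a convex set $C$ at $x$. The projected differential equation is

$$\dot x\in-R(x-\theta)-\mathcal N_G(x),\qquad x(0)=x_0. \tag{4.1}$$

This is the subgradient flow of a closed convex function which attains its minimum. Such a flow is unique, is Lipschitz when it starts in the domain of the subdifferential, and converges to a minimizer [15], [16]. Call its limit $z_0$. By (A3), $z_0\in M_0$.

Moreau's theorem [13] states that, if nonempty closed convex sets $C(t)$ are $L$-Lipschitz in Hausdorff distance, then $-\dot z\in\mathcal N_{C(t)}(z)$, $z(t)\in C(t)$, has a unique absolutely continuous solution from each point of $C(0)$. This solution is $L$-Lipschitz. By Lemma 1 we may therefore define $z(\cdot)$ on $[0,t_*)$ by

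$$-\dot z(t)\in\mathcal N_{M_t}(z(t)),\qquad z(t)\in M_t,\qquad z(0)=z_0. \tag{4.2}$$

The point $z(t)$ rests until the shrinking boundary of $M_t$ reaches it, and is then pushed inward. Put

$$t_\beta(n)=\sigma\sqrt{\beta\log n}.$$

**Theorem 2.** *Assume (A1)–(A3) with Gaussian noise. Let $a_n\equiv\beta$ and $X_0=x_0$, and let $\beta N_\beta\to\infty$ as $\beta\to0$.*

*(a) Fix $0<t<t_*$. Then $X_n-z(t_\beta(n))\to0$ in probability, uniformly over the $n\ge N_\beta$ with $t_\beta(n)\le t$. Moreover, the maximum over these $n$ of*

$$\big|(I-P)\big(X_n-z(t_\beta(n))\big)\big|$$

*tends to zero in probability.*

*(b) If $\liminf t_\beta(N_\beta)\ge t_*$, then for each $\varepsilon>0$,*

$$\lim_{\beta\to0}\ \sup_{x_0\in G}\ \sup_{n\ge N_\beta}\Pr\{\operatorname{dist}(X_n,M_*)>\varepsilon\}=0 .$$

The sets $M_t$ depend on the input only through $V$. Its power and its correlations affect the limit path only through $z_0$. The set $M_*$ does not depend on $\sigma$ either.

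**Proof.** Let $0<s<t_*$, $\varepsilon>0$ and $N=\lceil\exp(s^2/(\sigma^2\beta))\rceil$. In Lemma 3 we then have $b\to s$. By Lemmas 1 and 3, with probability tending to one, uniformly in $m$ and for every $X_m$,

$$Y_n^m\in U_{s+\varepsilon}\ \text{ on }[m,m+N],\qquad\operatorname{dist}(W_{m+N},M_s)\le\varepsilon. \tag{4.3}$$

By (3.4),

$$\sup_{m\le n}E|Y^m_n|^2=O(\beta). \tag{4.4}$$

For (b), choose $s<t_*$ so that $M_s$ is as close to $M_*$ as desired. Eventually $N\le N_\beta$. Apply (4.3) and (4.4) to the window $[n-N,n]$. This proves (b).

For (a), take $m=0$. We use the fact, proved in the last step below, that $X_{\lfloor T/\beta\rfloor}\to x(T)$ in probability for each $T$.

*Identification of the path.* Fix $\bar t\in(t,t_*)$. Let $h=t/J$ be small, with $J$ an integer and $t+h^2\le\bar t$. Put $t_j=jh$ and $z_j=z(t_j)$. Choose $T$ with $|x(T)-z_0|<h^2/2$. Let

$$n_0=\lfloor T/\beta\rfloor,\qquad n_j=\lceil\exp(t_j^2/(\sigma^2\beta))\rceil\quad(1\le j\le J),\qquad\omega_j=W_{n_j}.$$

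By (4.3) and (4.4), with probability tending to one, $|\omega_0-z_0|\le h^2$ and, for $1\le j\le J$,

$$\operatorname{dist}(\omega_j,M_{t_j})\le h^2,\qquad Y_n\in U_{t_j+h^2}\quad(n\le n_j).$$

We work on this event. Some point of $M_{t_{j+1}+h^2}$ is within $Lh^2$ of $z_{j+1}$. Lemma 2(a), applied to that point, gives

$$|W_n-z_{j+1}|\le|\omega_j-z_{j+1}|+2Lh^2,\qquad n_j\le n\le n_{j+1}. \tag{4.5}$$

Next choose $g\in M_{t_{j+1}}$ with $|g-\omega_j|\le Lh+h^2$. Since $g\in M_s$ for all $s\le t_{j+1}$, (4.2) implies $|z_{j+1}-g|\le|z_j-g|$. Hence

$$\begin{aligned}|z_{j+1}-\omega_j|^2-|z_j-\omega_j|^2&=|z_{j+1}-g|^2-|z_j-g|^2+2(z_{j+1}-z_j)'(g-\omega_j)\\&\le2Lh(Lh+h^2).\end{aligned}$$

All the distances in (4.5) are at most $2D$. Combining the last two displays,

$$|\omega_{j+1}-z_{j+1}|^2\le|\omega_j-z_j|^2+Ch^2,$$

with $C$ independent of $h$ and $\beta$. Summing over $j$ and using (4.5) again, we get

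$$|W_n-z(t_\beta(n))|\le C'\sqrt h$$

for all $n\ge n_0$ with $t_\beta(n)\le t$, once $\beta$ is small. Now $h$ is arbitrary, and eventually $N_\beta\ge n_0$. Both assertions of (a) follow, by (4.4) and because $(I-P)Y_n=0$.

*The initial transient.* This is the usual differential equation argument. We include it since $G$ is a general convex set. Put $x_n=x(n\beta)$. Integrating (4.1) gives

$$x_{n+1}=x_n-\beta R(x_n-\theta)+\bar\tau_n+O(\beta^2),$$

where $|\bar\tau_n|\le C\beta$ and $\bar\tau_n'(x_{n+1}-g)\le C\beta^2$ for all $g\in G$. For $n\le T/\beta$ we can thus write $X_n-x_n=F_n+\zeta_n$, where $F_0=0$ and

$$F_{n+1}-F_n=-\beta R(X_n-x_n)+\tau_n-\bar\tau_n,$$

$$\zeta_n=\beta\sum_{j<n}\big[(R-\psi_j\psi_j')(X_j-\theta)+\psi_j\rho_j\big]+O(\beta).$$

Both $|\tau_n|$ and $|X_{n+1}-X_n|$ are at most $C\beta(1+|\rho_n|)$. In the first part of $\zeta_n$, freeze $X_j$ on blocks of a fixed large length and use the mean ergodic theorem. In the second part use Doob's inequality. This shows that $\zeta^*=\max_{n\le T/\beta}|\zeta_n|\to0$ in probability.

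Now $|F_{n+1}|^2-|F_n|^2\le2F_{n+1}'(F_{n+1}-F_n)$. Substitute $F_{n+1}=X_{n+1}-x_{n+1}-\zeta_{n+1}$ in the first factor. Using $R\ge0$ and the inequalities for $\tau_n$ and $\bar\tau_n$, we obtain

$$|F_{n+1}|^2-|F_n|^2\le C\beta(\beta+\zeta^*)(1+|\rho_n|).$$

The sum of the right side over $n<T/\beta$ tends to zero in probability. Q.E.D.

For the box, the selected optimum can often be identified. Let $k=\operatorname{rank}R$.

**Corollary.** *Assume (A1) and (A3), and let $G$ be the box.*

*(i) Suppose that no nonzero vector of $V$ has $k$ zero coordinates, and that $t_*<B/\max_iw_i$. Then $M_*$ is a single point.*

*(ii) Suppose that $\psi_n$ is a delay line whose input has period $r$. Put $B_0=\min_{z\in\Theta}\|z\|_\infty$. Then*

$$M_*=\{z\in\Theta:\|z\|_\infty=B_0\},\qquad t_*=(B-B_0)\sqrt{r/k}.$$

*If $r$ is prime, $M_*$ is a single point.*

In case (ii), the algorithm of Theorem 2 ends by minimizing the largest tap, whatever the bound $B>B_0$. The value of $B$ affects the waiting time but not the set $M_*$.

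**Proof.** (i) We use Haar's uniqueness argument from Chebyshev approximation. The box $G_*=\{x:|x_i|\le B-t_*w_i\}$ has nonempty interior. This interior misses $\Theta$, by the maximality of $t_*$. Separation gives a nonzero $v\in V$ such that every point of $M_*$ maximizes $v'x$ over $G_*$.

All points of $M_*$ therefore agree in the coordinates where $v_i\neq0$. The difference of two of them lies in $\ker R$ and has fewer than $k$ nonzero coordinates. By hypothesis, any $k$ rows of a basis matrix for $V$ are independent. So the difference is zero.

(ii) Here $R$ is circulant. Hence so is $P$, and $w_i^2=k/r$. The formulas follow from (2.1).

The complexification of $V$ is spanned by $k$ columns of the Fourier matrix. For prime $r$, every square submatrix of that matrix is nonsingular (Chebotarev's theorem; see [17]). Thus (i) applies if $B_0>0$. If $B_0=0$, then $M_*=\{0\}$. Q.E.D.

## 5. Logarithmic Steps

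Between the cases of Theorems 1 and 2 there is a threshold, of the kind familiar from simulated annealing [18].

**Theorem 3.** *Assume (A1)–(A3) with Gaussian noise, and let $a_n=c/\log(n+2)$, $c>0$.*

*(a) If $\sigma\sqrt c\ge t_*$, then $\operatorname{dist}(X_n,M_*)\to0$ in probability for every $X_0$.*

*(b) If $\sigma\sqrt c<t<t_*$ and $X_0\in M_t$, then with positive probability the projection never acts, and so $(I-P)X_n\equiv(I-P)X_0$.*

For the box, with $R$ singular and all $R_{ii}>0$, (2.1) shows that $M_t\neq M_*$ for $t<t_*$. In that case the conclusion of (a) holds if and only if $c\ge(t_*/\sigma)^2$.

**Proof.** (a) For $0<s<t_*$, let $N=\lfloor n^{s^2/(\sigma^2c)}\rfloor=o(n)$. Lemma 3(b) applies to the windows $[n-N,n]$, with $b\to s$. By (3.4), $Y_n^{n-N}\to0$ in probability. Let $s\uparrow t_*$.

(b) The proof of (3.2) applies unchanged, and now $\bar b_m\to\sigma\sqrt c$. So there are $m$ and $t'<t$ such that $\sup_{n\ge m}|Y^m_n|\le t'$ with positive probability.

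This event is independent of $\rho_0,\dots,\rho_{m-1}$. With positive probability these variables are so small that $|Y_n^0|\le t-t'$ for $n\le m$, whatever the input. On both events, $|Y_n^0|\le t$ for all $n$. Then $X_0+Y_n^0\in G$ for all $n$, and this sequence solves (1.1). Q.E.D.

## 6. Correlated and Non-Gaussian Noise

Now let $\psi_n$ be a delay line with singular $R$. In place of (A2), assume the following.

**A4.** $\rho_n=\sum_{l=0}^{l_0}g_le_{n-l}$, where the $e_n$ are i.i.d., independent of the input, of mean zero, and unbounded above and below. The function $\Lambda(\lambda)=\log E\exp(\lambda e_0)$ is finite on $\mathbb R$. With $\varphi_n=\sum_lg_l\psi_{n+l}$, the matrix $E\varphi_0\varphi_0'$ has range $V$.

The last condition says that the noise filter has no zero at an input frequency. For $v\in V$ put

$$\Gamma_T(v)=\int_0^TE\Lambda(v'e^{-Rs}\varphi_0)\,ds,\qquad\Gamma=\Gamma_\infty .$$

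Redefine

$$U_t=\{y\in V: v'y-\Gamma(v)\le t^2\ \text{ for all }v\in V\},\qquad t_\beta(n)=\sqrt{\beta\log n},$$

and define $M_t$, $t_*$, $M_*$ and $z(\cdot)$ from these sets.

**Theorem 4.** *For a delay line with singular $R$, assume (A1), (A3) and (A4). With the new definitions, both conclusions of Theorem 2 hold.*

**Proof.** The argument for the initial transient is unchanged, since $\sum\psi_j\rho_j$ is a sum of $l_0+1$ martingales. The rest of the proof of Theorem 2 used only (U), (4.3) and (4.4). We verify these, with $N=\lceil\exp(s^2/\beta)\rceil$.

*The sets $U_t$.* The functions $\Gamma_T$, $0<T\le\infty$, are finite, convex, nonnegative and differentiable, and are $O(|v|^2)$ near zero. By (A4), they grow superlinearly along each ray in $V$. By the formula for the support function of a level set [19, Theorem 13.5], the support function of $U_t$ is

$$h_t(v)=\inf_{\lambda>0}\frac{t^2+\Gamma(\lambda v)}\lambda .$$

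For $t>0$ and $v\neq0$ the infimum is attained. So $h_t(v)$ increases strictly from $0$ to $\infty$, and it is concave in $t^2$. The choice $\lambda=t$ gives $h_t(v)\le Ct$ for unit $v$ and bounded $t$. Concavity then gives $\partial_th_t\le2h_t/t\le2C$. This proves (U).

*Averaging.* Since $R$ is singular, the two-sided stationary input is a bounded solution of a linear recursion with constant coefficients. It is therefore a finite sum of sinusoids. So the time averages of any continuous function of $(\psi_n,\varphi_n)$ converge uniformly in the starting time. By ergodicity, their limit is the expectation.

Condition on the input. Multiplying out $\Phi$ over blocks of a fixed large length gives, uniformly in $p$,

$$\|\Phi(q,p)P\|\le Ce^{-c\beta(q-p)},\qquad\max_{0\le\beta(q-p)\le T}\|\Phi(q,p)-e^{-\beta(q-p)R}\|\to0 . \tag{6.1}$$

The first bound and the finite range of dependence of the noise give (4.4).

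Put $\tilde Y^p_q=\beta\sum_{j=p}^{q-1}\Phi(q,j+1)\varphi_je_j$. By (6.1),

$$\|\Phi(q,j+l+1)-\Phi(q,j+1)\|\le C\beta e^{-c\beta(q-j)}\qquad(l\le l_0,\ j+l<q).$$

Collect the coefficients of each $e_j$ in $Y^p_q$, and bound the finitely many end terms separately. This gives

$$|Y^p_q-\tilde Y^p_q|\le C\beta\max_{p-l_0\le j<q}|e_j|.$$

Since $\Lambda$ is finite everywhere, the right side tends to zero in probability over the whole window. We may thus work with $\tilde Y$. We have

$$\beta\log E\exp(v'\tilde Y^p_q/\beta)=\beta\sum_{j=p}^{q-1}\Lambda\big(v'\Phi(q,j+1)\varphi_j\big).$$

By (6.1) and averaging, this is at most $\Gamma(v)+o(1)$, uniformly in $p,q$. For $q-p=\lfloor T/\beta\rfloor$ it tends to $\Gamma_T(v)$, uniformly in $p$.

*The upper bound.* Take $\varepsilon$ small. Chebyshev's exponential inequality, with the minimizing $\lambda$, gives

$$\Pr\{v'\tilde Y^m_n\ge h_{s+\varepsilon/3}(v)\}\le\exp\big\{-\big((s+\varepsilon/3)^2-o(1)\big)/\beta\big\}.$$

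By compactness, finitely many of the half-spaces $\{y\in V:v'y\le h_{s+\varepsilon/3}(v)\}$ have their intersection inside $U_{s+2\varepsilon/3}$. A union bound over these $v$ and over the window proves the first part of (4.3).

*The lower bound.* For a unit vector $v\in V$, put $x=h_{s-\varepsilon}(v)$. Then $\sup_\lambda(\lambda x-\Gamma(\lambda v))\le(s-\varepsilon)^2$. For large $T$, the same supremum with $\Gamma_T$ is less than $s^2$. Indeed, the superlinearity of $\Gamma_1$ confines $\lambda$ to a compact set, on which $\Gamma_T(\lambda v)\uparrow\Gamma(\lambda v)$ uniformly.

Fix a small $\eta$ and a finite $\eta$-net of directions. Take $T$ large enough for all these directions, and so large that blocks of length $\lfloor T/\beta\rfloor$ are $\eta$-good. By the Gärtner–Ellis theorem, there is $\varepsilon'>0$ such that each block satisfies

$$\Pr\{v'\tilde Y^p_q>h_{s-\varepsilon}(v)-\eta\}\ge\exp\{-(s^2-\varepsilon')/\beta\}.$$

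The window contains about $\beta N/T$ blocks, and their vectors $\tilde Y^p_q$ are independent. Divide them into a fixed number $j\ell$ of groups.

As in Lemma 3(b), with probability tending to one, the points $Y_n$ after the first block of each group have a convex hull whose support function is at least $h_{s-\varepsilon}-C\eta$ on the unit sphere of $V$. For small $\eta$, each group is then $(s-2\varepsilon,\eta)$-rich. Lemma 2(b) gives

$$\operatorname{dist}(W_{m+N},M_s)\le2^{-j}D+6L\varepsilon.$$

Since $j$ and $\varepsilon$ are arbitrary, (4.3) follows. The conditioning on the input is removed by bounded convergence, as all the conclusions concern probabilities. Q.E.D.

**Conclusions.** When some optimum is interior to $G$ and the input does not identify the system, the projection selects among the optima. Under the stated noise conditions, a small constant step carries the iterate along the path (4.2) to the deepest set $M_*$. When $M_*$ is one point, the limit is thereby determined on every time scale beyond the initial transient. When $M_*$ is larger, we have proved concentration on it, and the subsequent motion inside it remains open.
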